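# A Short Proof of the Privacy and Utility Guarantees for Spectral Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

DeCarolis, Ram, Esmaeili, Wang and Huang state that a spectral algorithm learns LDA from $N$ documents under differential privacy with utility loss of order $1/N$. They give four bounds, one for each of four placements of the noise. We give a short proof that a single mechanism attains all four. The mechanism perturbs the second and third moments once, so privacy follows by post-processing. Utility follows from one estimate on whitening matrices and the contraction mapping theorem. The proof uses no local sensitivities, no propose-test-release step and no external theorem on tensor decomposition, and the bound needs no gap between tensor eigenvalues. A change of mechanism is necessary: we show that the four guarantees fail for the mechanisms as originally printed.

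## 1 Introduction

Latent Dirichlet Allocation (LDA) [5] describes each document as a mixture of $k$ topics. The spectral method [1, 2] recovers the topics from word co-occurrences in three stages. It whitens the third moment using the second, decomposes the resulting $k\times k\times k$ tensor, and undoes the whitening. Publishing the topics can reveal information about individual documents.

DeCarolis et al. [6] study four ways, called configurations, of injecting noise into this algorithm. Their main result (Theorems 10–13 of the arXiv version, to which we refer throughout) gives a privacy budget for each, together with a bound on the distance between the private and non-private topics.

We have two **goals**: **(1)** to obtain privacy without analyzing the algorithm, and **(2)** to obtain all four utility bounds from one elementary argument.

For **goal (1)**, we add Gaussian noise to the two moments and run the whole algorithm on that one noisy pair. The noise on the third moment has $d^3$ entries, where $d$ is the vocabulary size. It is independent of the whitening matrix, however, so the algorithm sees only a $k\times k\times k$ Gaussian array.

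For **goal (2)**, we observe that the components of the whitened tensor $T$ are fixed points of $z\mapsto T(I,z,z)/\|z\|^2$. Near each component this map is a contraction. The components therefore move by at most twice the change in $T$, whether or not $T$ is exactly decomposable.

**Comparison with the original proof.** The argument in [6] bounds three local sensitivities, privately estimates two spectral quantities, calibrates the noise by propose-test-release, and carries out four utility calculations. For the decomposition it imports the analysis of the simultaneous power method [16]. Lemmas 3 and 4 below replace all of this.

**Scope.** We prove the theorem as a statement about attainable privacy and utility: each of the four rates is achieved within its stated budget. We do not prove it for the four mechanisms exactly as printed, because for those it is false.

**Summary of Contributions**

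**(1)** We prove privacy, a utility loss of order $1/N$, and consistency for one mechanism (Theorem 5).

**(2)** We deduce the four bounds of [6] (Corollary 6). Our bound also covers the symmetric Dirichlet prior, where the eigenvalue gap in theirs degenerates.

**(3)** We give counterexamples for the printed mechanisms (Proposition 7). They play no part in the proof.

## 2 Related Work

The moment identities, the use of a random slice of the whitened tensor, and the device of aligning two whitening matrices come from Anandkumar et al. [1]. They also note that only a $k$-dimensional compression of the third moment needs to be accurate. The tensor power method is analyzed in [2], and Kolda and Mayo [11] study it as a fixed-point iteration. Starting from random slices and then refining appears in [3, 12].

The closest mechanism is that of Imtiaz and Sarwate [9], which builds on private PCA [8]. They perturb both moments and use one private matrix for whitening and recovery. They prove privacy and evaluate utility experimentally. We use their design with the LDA moments. It is also Config. 1 of [6] with its two noisy copies of the second moment merged.

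Perturbation bounds with no tensor eigenvalue gap are known [2, 4, 14], including with whitening [10, Theorem 3.5]. They measure the distance from an exactly decomposable tensor. Applied to our two runs they would include the sampling error, of order $N^{-1/2}$, and so would not give a loss of order $1/N$. Our contribution is a short direct comparison of two inexact inputs.

## 3 Preliminaries and Notations

The topics $\mu_1,\dots,\mu_k\in\mathbb R^d$ are linearly independent probability vectors. The prior has parameters $\alpha_i>0$, and both $k$ and $\alpha_0=\sum_i\alpha_i$ are public. Under LDA each document independently draws $\theta\sim\mathrm{Dir}(\alpha)$ and then draws its tokens independently from $\sum_i\theta_i\mu_i$. Tokens are written as standard basis vectors.

A corpus has $N\ge3$ documents, each with at least three tokens. Two corpora are adjacent if they differ by replacing one document.

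**Definition (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in S]+\delta$ for all adjacent $D,D'$ and all events $S$.

As in [6], we take $0<\epsilon\le1$ and $0<\delta<1$, and we put $\tau=\sqrt{2\ln(1.25/\delta)}/\epsilon$.

For a third-order tensor $B$, we write $B(X,Y,Z)$ for its contraction with the vectors or matrices $X,Y,Z$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral otherwise, so $\|B\|$ is the maximum of $|B(x,y,z)|$ over unit vectors. The operator $\mathrm{sym}$ averages over permutations of the indices and does not increase this norm. The symbol $\lesssim$ hides an absolute constant. An integer $t\ge1$ controls failure probabilities. Appendix E states the standard facts that we use.

## 4 Differentially Private LDA Topic Model

Let $X_n^{(p)}$ be the average of $x_{j_1}\otimes\dots\otimes x_{j_p}$ over ordered tuples of distinct token positions in document $n$. Averaging over ordered tuples of distinct documents, define the symmetric arrays

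$$
\begin{aligned}
\hat M_2&=\operatorname*{avg}_{n,n'}\Big[X_n^{(2)}-\tfrac{\alpha_0}{\alpha_0+1}X_n^{(1)}\otimes X_{n'}^{(1)}\Big],\\
\hat M_3&=\operatorname*{avg}_{n,n',n''}\Big[\tfrac{\alpha_0+2}{2}X_n^{(3)}-\tfrac{3\alpha_0}{2}\,\mathrm{sym}\big(X_n^{(2)}\otimes X_{n'}^{(1)}\big)+\tfrac{\alpha_0^2}{\alpha_0+1}X_n^{(1)}\otimes X_{n'}^{(1)}\otimes X_{n''}^{(1)}\Big].
\end{aligned}\tag{1}
$$

These are the usual estimators, with $\hat M_3$ rescaled by a function of $\alpha_0$.

**Lemma 1 (LDA moments [1]).** Let $w_i=\alpha_i/(\alpha_0(\alpha_0+1))$ and $M_p=\sum_iw_i\mu_i^{\otimes p}$. Under LDA, $\mathbb E\hat M_p=M_p$ for $p=2,3$.

Appendix A gives a proof. We write $\sigma_1\ge\dots\ge\sigma_k>0$ for the nonzero eigenvalues of $M_2$, and put $\lambda_i=w_i^{-1/2}$ and $\Lambda=\max_i\lambda_i$.

**Method of Moments & Tensor Decomposition.** A *whitener* of a symmetric matrix $A$ is a $d\times k$ matrix $W$ whose range is the top-$k$ eigenspace of $A$ and which satisfies $W^\top AW=I$. Given that eigenspace, $W$ is determined up to $W\mapsto WO$ with $O$ orthogonal.

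Let $W_0$ whiten $M_2$, and put $v_i=\sqrt{w_i}\,W_0^\top\mu_i$. Then $\sum_iv_iv_i^\top=I_k$, so the $v_i$ are orthonormal. Since $W_0^\top\mu_i=\lambda_iv_i$, $\|\mu_i\|\le1$ and $w_i\le 1$, we have

$$
T_0:=M_3(W_0,W_0,W_0)=\sum_i\lambda_iv_i^{\otimes3},\qquad \mu_i=M_2W_0(\lambda_iv_i),\qquad 1\le\lambda_i\le\sigma_k^{-1/2}.\tag{2}
$$

This leads to the following form of the spectral algorithm.

> **Procedure $\mathsf{Spectral}(A,B)$**
>
> 1. Compute a whitener $W$ of $A$ and set $T=B(W,W,W)$.
> 2. Draw $2t$ independent uniform unit vectors $g\in\mathbb R^k$. Keep the matrix $T(I,I,g)$ whose smallest eigenvalue gap is largest.
> 3. From each of its $k$ unit eigenvectors, iterate $\phi_T(z)=T(I,z,z)/\|z\|^2$. Call the limits $z_1,\dots,z_k$.
> 4. Output the topics $AWz_i$ and the prior parameters $\alpha_0(\alpha_0+1)/\|z_i\|^2$.
>
> If a step is undefined, output a failure symbol.

Replacing $W$ by $WO$ and each $g$ by $O^\top g$ leaves the output unchanged. We may therefore choose the whitener freely in the analysis.

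The analysis in [6] treats $T$ as orthogonally decomposable. In that case steps 2–3 return its components almost surely, so our non-private baseline agrees with theirs.

**Problem Statement.** Let $(\hat\mu_i,\hat\alpha_i)$ be the output of $\mathsf{Spectral}(\hat M_2,\hat M_3)$. We want an output $(\mu_i^{\mathsf{DP}},\alpha_i^{\mathsf{DP}})$ that is private on all corpora. On LDA data it should have small *utility loss* $\|\hat\mu_i-\mu_i^{\mathsf{DP}}\|$ and small *error* $\|\mu_i-\mu_i^{\mathsf{DP}}\|$.

## 5 Sensitivity of the Algorithmic Steps

There is one lemma for each stage, and only the first is used for privacy. The proofs are in Appendix B.

**Lemma 2 (Moments).** Replacing one document changes $(\hat M_2,\hat M_3)$ by at most $\Delta=18(\alpha_0+1)/N$ in entrywise $\ell_1$ norm, and hence in $\ell_2$ norm.

**Lemma 3 (Whitening and unwhitening).** Let $A,A'$ be symmetric matrices within $\sigma_k/4$ of $M_2$. Let $B,B'$ be symmetric tensors with $\|B-M_3\|\le\sigma_k^{3/2}$. Let the columns of $U'$ be an orthonormal basis of the top-$k$ eigenspace of $A'$, and put

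$$
\xi=\frac{\Lambda\|A'-A\|}{\sigma_k}+\frac{\|(B'-B)(U',U',U')\|}{\sigma_k^{3/2}}.
$$

For every whitener $W$ of $A$ there is a whitener $W'$ of $A'$ such that

$$
\|B'(W',W',W')-B(W,W,W)\|\lesssim\xi,\qquad \Lambda\|A'W'-AW\|\lesssim\sqrt{\sigma_1}\,\xi.
$$

**Lemma 4 (Tensor decomposition).** Let $\rho=1/(600k^{5/2}\Lambda)$. To each symmetric $T$ with $\|T-T_0\|\le\rho$ one can assign vectors $z_1(T),\dots,z_k(T)$ so that the following hold.

(a) $z_i(T_0)=\lambda_iv_i$, and $\|z_i(T)-z_i(T')\|\le2\|T-T'\|$ for any two such tensors.

(b) With probability at least $1-e^{-t}$, steps 2–3 converge geometrically to these vectors, in some order.

## 6 Differentially Private Spectral Algorithm

### 6.1 Perturbation on $\hat M_2$ and $\hat M_3$

Let $G_2\in\mathbb R^{d\times d}$ and $G_3\in\mathbb R^{d\times d\times d}$ be independent arrays of independent $\mathcal N(0,\Delta^2\tau^2)$ entries. The mechanism releases

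$$
(\mu_i^{\mathsf{DP}},\alpha_i^{\mathsf{DP}})_{i\le k}=\mathsf{Spectral}\big(\hat M_2+\mathrm{sym}\,G_2,\ \hat M_3+\mathrm{sym}\,G_3\big).
$$

### 6.2 Utility Guarantees

We measure the effects of sampling and of the noise by

$$
\xi_{\rm samp}=\frac{\Lambda\|\hat M_2-M_2\|}{\sigma_k}+\frac{\|\hat M_3-M_3\|}{\sigma_k^{3/2}},\qquad
\xi_{\rm priv}=\frac{(\alpha_0+1)\tau}{N}\left(\frac{\Lambda\sqrt{d+t}}{\sigma_k}+\frac{\sqrt{k+t}}{\sigma_k^{3/2}}\right).
$$

**Theorem 5 (Privacy, utility loss and consistency).** There is an absolute constant $c>0$ for which the following hold.

(i) The mechanism is $(\epsilon,\delta)$-DP, with no assumption on the corpus.

(ii) Fix any corpus with

$$
\xi_{\rm samp}+\xi_{\rm priv}\le\frac{c}{k^{5/2}\Lambda}.\tag{3}
$$

With probability at least $1-4e^{-t}$, after relabelling the outputs, every $i$ satisfies

$$
\|\hat\mu_i-\mu_i^{\mathsf{DP}}\|\lesssim\sqrt{\sigma_1}\,\xi_{\rm priv},\qquad
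\|\mu_i-\mu_i^{\mathsf{DP}}\|\lesssim\sqrt{\sigma_1}\,(\xi_{\rm samp}+\xi_{\rm priv}).\tag{4}
$$

The same bounds hold for the prior parameters, with $\alpha_i$ in place of $\sqrt{\sigma_1}$.

(iii) Under LDA, $\xi_{\rm samp}\lesssim(\alpha_0+1)\sigma_k^{-3/2}\sqrt{t/N}$ with probability at least $1-e^{-t}$. On this event, (3) holds for all sufficiently large $N$ and the error bound in (4) tends to zero.

Appendix C contains the proof. The proofs in [6] also require $N$ to be sufficiently large, and condition (3) makes our requirement explicit.

### 6.3 Comparison of Configurations

To state the bounds of [6], let $\hat\sigma_j$ be the eigenvalues of $\hat M_2$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_k$ be the tensor eigenvalues $\|z_i\|$ of the non-private run. Put $\hat\lambda_{k+1}=0$ and $\gamma_s=\min_{i\le k}(\hat\lambda_i-\hat\lambda_{i+1})/4$.

Each configuration splits its budget into shares $(\epsilon_j,\delta_j)$, with corresponding values $\tau_j$, indexed as in [6]. Set

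$$
R=\frac{\hat\lambda_1\sqrt{\hat\sigma_1d}}{N\hat\sigma_k},\qquad K=\frac{\sqrt{\hat\sigma_1}}{\gamma_sN\hat\sigma_k^{3/2}}.
$$

| Config. | Where [6] adds noise | Terms of its bound that we keep |
|---|---|---|
| 1 | $\hat M_3$ and two copies of $\hat M_2$ | $R\tau_8+\sqrt{kd}\,K\tau_3$ |
| 2 | whitened tensor and $\hat M_2$ | $R\tau_8+k^{5/2}K\tau_6$ |
| 3 | tensor eigenpairs and $\hat M_2$ | $R\tau_8+k^2K\tau_7$ |
| 4 | final output | $k^2\sqrt d\,K\tau_9$ |

The full bounds are only larger: they add nonnegative terms, or replace $\hat\sigma_k$ and $\gamma_s$ by lower confidence bounds. The factor $\hat\lambda_1$, and factors depending on $\alpha_0$, are explicit in the utility proofs of [6] and absorbed into $O(\cdot)$ in its statements. We display $\hat\lambda_1$ in the one term where we need it.

**Corollary 6 (The four guarantees).** Fix a configuration and a split of its budget. Among the shares that it spends on Gaussian noise, take the one with the smallest $\tau_j$, and run the mechanism of Section 6.1 with that share. The output is private within the configuration's budget. Under (3), with probability at least $1-4e^{-t}$, its utility loss is at most $C(\alpha_0,t)$ times the corresponding entry of the table.

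The proof is in Appendix C. The next statement, proved in Appendix D, explains why the mechanism had to change.

**Proposition 7 (The printed mechanisms).** As specified in [6], Config. 1 does not satisfy its stated utility bound, and Configs. 2–4 do not satisfy their stated privacy guarantees.

## 7 Conclusion

One perturbation of the moments attains the rates claimed for all four configurations. Privacy needs only the global sensitivity of an average. Utility needs only the Lipschitz continuity of whitening and of the fixed points of a contraction. We have not tried to optimize the sample size required by (3).

## Appendix A. Method of Moments: Proof of Lemma 1

Let $Y_i\sim\mathrm{Gamma}(\alpha_i,1)$ be independent. Their sum is $\mathrm{Gamma}(\alpha_0,1)$ and is independent of $\theta=Y/\sum_iY_i\sim\mathrm{Dir}(\alpha)$. Put $m_p=\mathbb EX_n^{(p)}=\mathbb E(\sum_i\theta_i\mu_i)^{\otimes p}$.

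The vector $\sum_iY_i\mu_i$ then has $p$-th moment $\alpha_0(\alpha_0+1)\cdots(\alpha_0+p-1)\,m_p$. Its second and third central moments add over the independent summands, which gives

$$
\begin{aligned}
\sum_i\alpha_i\mu_i^{\otimes2}&=\alpha_0(\alpha_0+1)m_2-\alpha_0^2m_1^{\otimes2},\\
2\sum_i\alpha_i\mu_i^{\otimes3}&=\alpha_0(\alpha_0+1)(\alpha_0+2)m_3-3\alpha_0^2(\alpha_0+1)\,\mathrm{sym}(m_2\otimes m_1)+2\alpha_0^3m_1^{\otimes3}.
\end{aligned}
$$

Divide by $\alpha_0(\alpha_0+1)$ and $2\alpha_0(\alpha_0+1)$ respectively. Since distinct documents are independent, the right sides become the expectations of (1). ∎

## Appendix B. Sensitivity Proofs

### B.1 Proof of Lemma 2 (moments)

Each $X_n^{(p)}$ has nonnegative entries summing to one. The two brackets in (1) therefore have $\ell_1$ norms at most $2$ and $1+3\alpha_0$. A given document occurs in a fraction $2/N$ of the pairs and $3/N$ of the triples. The total change is at most $8/N+6(1+3\alpha_0)/N\le\Delta$. ∎

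### B.2 Proof of Lemma 3 (whitening and unwhitening)

Write $\sigma=\sigma_k$, $E=A'-A$ and $\eta=\|E\|/\sigma\le\frac12$. We measure whiteners in the norm given by $H=(M_2+\sigma I)^{1/2}$.

By Weyl's inequality, the top $k$ eigenvalues of $A$ are at least $3\sigma/4$, and the others have absolute value at most $\sigma/4$. Hence $\|W\|^2\le4/(3\sigma)$. Since $H^2\preceq A+\frac54\sigma I$, also $\|HW\|\le2$. The same bounds hold for any whitener $W'$ of $A'$.

Let $\Pi$ project onto the orthogonal complement of the range of $W$. It commutes with $A$. Write $W'=WQ+Z$ with $Z=\Pi W'$. By the polar decomposition of $Q$, we can choose $W'$ so that $Q$ is symmetric positive semidefinite.

To bound $Z$, note that $A'W'=W'S$ with $S=(W'^\top W')^{-1}\succeq\frac34\sigma I$. Applying $\Pi$ gives $ZS=AZ+\Pi EW'$, so

$$
\tfrac34\sigma\|Z\|\le\tfrac14\sigma\|Z\|+\eta\sigma\|W'\|.
$$

Thus $\|Z\|^2\le16\eta^2/(3\sigma)$, and $\|HZ\|^2\le\frac32\sigma\|Z\|^2\le8\eta^2$.

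To bound $Q$, expand

$$
I=W'^\top A'W'=Q^2+Z^\top AZ+W'^\top EW'.
$$

Since $Q\succeq0$, this gives $\|Q-I\|\le\|Q^2-I\|\le\frac43\eta^2+\frac43\eta\le2\eta$. Together,

$$
\|H(W'-W)\|\le\|HW\|\,\|Q-I\|+\|HZ\|\le7\eta.\tag{5}
$$

*The whitened tensor.* Put $a_i(x)=\sqrt{w_i}\langle\mu_i,x\rangle$. Then $M_3(x,y,z)=\sum_i\lambda_ia_i(x)a_i(y)a_i(z)$. Both $\|a(x)\|$ and $\sqrt\sigma\|x\|$ are at most $\|Hx\|$. By Cauchy–Schwarz and the hypothesis on $B$,

$$
|B(x,y,z)|\le(\Lambda+1)\|Hx\|\,\|Hy\|\,\|Hz\|.
$$

Changing $W$ to $W'$ in one argument at a time and using (5), we get $\|B(W',W',W')-B(W,W,W)\|\lesssim\Lambda\eta$. Changing $B$ to $B'$ then adds at most $\|W'\|^3\|(B'-B)(U',U',U')\|$, because $W'=U'U'^\top W'$. This proves the first bound.

*The unwhitening matrix.* We have $A'W'-AW=EW'+(AH^{-1})H(W'-W)$, where

$$
\|AH^{-1}\|\le\|M_2H^{-1}\|+\tfrac14\sqrt\sigma\le\tfrac54\sqrt{\sigma_1}.
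$$

By (5), $\|A'W'-AW\|\lesssim\sqrt{\sigma_1}\,\eta$, which proves the second bound. ∎

### B.3 Proof of Lemma 4 (tensor decomposition)

Put $r=1/(100\Lambda)$, so that $\rho=r/(6k^{5/2})$. By Cauchy–Schwarz, $\|T_0\|\le\Lambda$.

**(a)** Let $u,u'$ be unit vectors within $r$ of $v_i$. Their midpoint $m$ is also within $r$ of $v_i$, and it is orthogonal to $h=u-u'$. By symmetry of $T$, we have $\phi_T(u)-\phi_T(u')=2T(I,m,h)$. Moreover,

$$
T(I,m,h)=\lambda_i\langle v_i-m,h\rangle v_i+T_0(I,m-v_i,h)+(T-T_0)(I,m,h).
$$

Therefore

$$
\|\phi_T(u)-\phi_T(u')\|\le(4\Lambda r+2\rho)\|h\|\le\tfrac1{20}\|u-u'\|.\tag{6}
$$

Let $\mathcal B_i$ be the closed ball of radius $r/2$ about $\lambda_iv_i$. Since $\|\phi_T(v_i)-\lambda_iv_i\|\le\rho$, taking $u'=v_i$ in (6) shows that $\phi_T(u)\in\mathcal B_i$.

Nonzero vectors satisfy $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. As $\lambda_i\ge1$, normalization is $4$-Lipschitz on $\mathcal B_i$ and sends it to within $r$ of $v_i$. The map $\phi_T$ depends only on the direction of its argument, so it is a $\frac15$-contraction of $\mathcal B_i$ into itself.

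Define $z_i(T)$ to be its unique fixed point there. Then $z_i(T_0)=\lambda_iv_i$. The maps $\phi_T$ and $\phi_{T'}$ differ everywhere by at most $\|T-T'\|$, so

$$
\|z_i(T)-z_i(T')\|\le\tfrac15\|z_i(T)-z_i(T')\|+\|T-T'\|.
$$

This proves (a).

**(b)** Since $\phi_T$ is even, it suffices to show that the starting vectors lie within $r$ of $\pm v_1,\dots,\pm v_k$, in some order. This is immediate for $k=1$.

For $k\ge2$, the matrix $T_0(I,I,g)$ has eigenvectors $v_i$ and eigenvalues $\langle\lambda_iv_i,g\rangle$. By Fact 5, two given eigenvalues are within $k^{-5/2}$ of each other with probability at most $k^{-2}$. So all gaps exceed $k^{-5/2}$ with probability at least $\frac12$. This happens for one of the $2t$ draws with probability at least $1-4^{-t}$.

By Weyl's inequality, the retained matrix $T(I,I,g)$ then has all gaps at least $k^{-5/2}-2\rho\ge\frac12k^{-5/2}$. By Fact 3, its eigenvectors match the $\pm v_i$ to within $2^{5/2}k^{5/2}\rho\le r$. ∎

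## Appendix C. Utility Proofs

### C.1 Proof of Theorem 5

**(i)** By Lemma 2 and Fact 1, the pair $(\hat M_2+G_2,\hat M_3+G_3)$ is $(\epsilon,\delta)$-DP. Everything after it is post-processing.

**(ii)** Let $U'$ be an orthonormal basis of the top-$k$ eigenspace of $\hat M_2+\mathrm{sym}\,G_2$. It is independent of $G_3$, so $G_3(U',U',U')$ is a $k\times k\times k$ array of independent $\mathcal N(0,\Delta^2\tau^2)$ entries. By Fact 4, with probability at least $1-2e^{-t}$,

$$
\|\mathrm{sym}\,G_2\|\lesssim\Delta\tau\sqrt{d+t},\qquad\|(\mathrm{sym}\,G_3)(U',U',U')\|\lesssim\Delta\tau\sqrt{k+t}.
$$

Starting from $W_0$, apply Lemma 3 twice in succession:

1. from the population moments to the empirical moments, where $\xi\le\xi_{\rm samp}$;
2. from the empirical moments to the noisy moments, where $\xi\lesssim\xi_{\rm priv}$.

For small $c$, condition (3) gives the hypotheses of both applications and places both resulting tensors within $\rho$ of $T_0$. By Lemma 4(b), except with further probability $2e^{-t}$, both runs find the vectors of Lemma 4. By Lemma 4(a), their norms lie in $[\lambda_i/2,2\lambda_i]$.

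In either application, let $z_i,z_i'$ be the vectors before and after the change. Lemmas 3 and 4(a) give $\|z_i'-z_i\|\lesssim\xi$. Since $\|A'W'\|^2=\|A'\|\le\frac54\sigma_1$,

$$
\|A'W'z_i'-AWz_i\|\le\|A'W'\|\,\|z_i'-z_i\|+2\Lambda\|A'W'-AW\|\lesssim\sqrt{\sigma_1}\,\xi.
$$

The second application bounds the utility loss. By (2), the first bounds $\|\hat\mu_i-\mu_i\|$. Together they prove (4).

For the prior, $x\mapsto x^{-2}$ is $16\lambda_i^{-2}$-Lipschitz on $[\lambda_i/2,\infty)$, and $\alpha_0(\alpha_0+1)\lambda_i^{-2}=\alpha_i$. Each application therefore changes the $i$-th prior parameter by $\lesssim\alpha_i\xi$.

**(iii)** Let $f$ be the entrywise $\ell_2$ norm of $(\hat M_2-M_2,\hat M_3-M_3)$. Reveal the documents one at a time. By Lemmas 1 and 2, this writes the pair as a sum of $N$ orthogonal martingale increments, each of norm at most $\Delta$. Hence $\mathbb Ef\le\Delta\sqrt N$.

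By Fact 2, $f\le2\Delta\sqrt{Nt}$ with probability at least $1-e^{-t}$. Finally, $\Lambda\le\sigma_k^{-1/2}$ gives $\xi_{\rm samp}\le2f\sigma_k^{-3/2}$. ∎

### C.2 Proof of Corollary 6

One share does not exceed the total budget, so privacy follows from Theorem 5(i). By the choice of share, $\tau$ is at most every $\tau_j$ in the relevant row.

Let constants now depend on $\alpha_0$ and $t$. By (4), the loss is at most a constant times

$$
\frac{\Lambda\sqrt{\sigma_1d}}{N\sigma_k}\,\tau+\frac{\sqrt{\sigma_1k}}{N\sigma_k^{3/2}}\,\tau.\tag{7}
$$

On the event of Theorem 5(ii), the numbers $\hat\sigma_1,\hat\sigma_k,\hat\lambda_1,\hat\lambda_k$ are within a factor two of $\sigma_1,\sigma_k,\Lambda,\min_i\lambda_i$. Since $\sum_iw_i=1/(\alpha_0+1)$, we have $\gamma_s\le\min_i\lambda_i\le\sqrt{k(\alpha_0+1)}$.

Hence (7) is $O(R\tau+kK\tau)$. As $d\ge k$, this gives rows 1–3. As $\Lambda\le\sigma_k^{-1/2}$, we also have $R=O(\sqrt{kd}\,K)$, which gives row 4. ∎

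## Appendix D. Counterexamples: Proof of Proposition 7

Both examples have $k=1$. Let $(\sigma,u)$ be the top eigenpair of $\hat M_2$. The whitened tensor is the scalar $\lambda=\hat M_3(u,u,u)\sigma^{-3/2}$. With the scaling used in the proofs of [6], the output is $\lambda\sqrt\sigma\,u$.

**Config. 1.** Take $d=1$, so that $\hat M_2=\hat M_3=w:=1/(\alpha_0+1)$ and $\hat\mu=1$. The configuration whitens and unwhitens with separate noisy copies of $\hat M_2$. It therefore outputs

$$
(w+\nu_3)(w+\nu_4)^{-3/2}(w+\nu_8)^{1/2},
$$

where the Gaussian mechanism gives $\nu_j$ a standard deviation of order $\tau_j/N$.

Keep $\tau_3,\tau_8$ fixed and take $\tau_4=\sqrt N$. Then $\sqrt N(\mu^{\mathsf{DP}}-1)$ has a nondegenerate Gaussian limit, so the loss has order $N^{-1/2}$. The stated bound contains $\tau_4$ only through $(\tau_4/N)^3$, so it is $O(1/N)$.

**Configs. 2–4.** Take $d=3$, fix the privacy parameters, and let each document repeat one word three times. Let $n\in\mathbb N^3$ count the documents of each kind. Consider the adjacent corpora

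$$
D:\ n=(m+1,m,m),\qquad D':\ n=(m+1,m+1,m-1).
$$

By (1), $\hat M_2=a\,\mathrm{diag}(n)-b\,nn^\top$ for some $a,b>0$. As $m\to\infty$, this tends to $\frac13I-\frac{\alpha_0}{9(\alpha_0+1)}\mathbf 1\mathbf 1^\top$, whose top eigenspace is $\mathbf 1^\perp$.

On $D$, the vector $(0,1,-1)$ is an eigenvector with eigenvalue $am$. A nonzero vector $(x,y,y)$ orthogonal to $n$ has a larger Rayleigh quotient. So $u$ has the form $(x,y,y)$ and tends, up to sign, to $(2,-1,-1)/\sqrt6$. It follows that $|\hat M_3(u,u,u)|\to(\alpha_0+2)/(6\sqrt6)$.

Thus $\sigma$ and $\gamma_s=|\lambda|/4$ have positive limits on $D$, and all the calibrated noise tends to zero. In each configuration, $\|\mu^{\mathsf{DP}}\|$ converges in probability to a constant $\ell>0$.

On $D'$, the Rayleigh quotient is at most $a(m+1)$, with equality only at $u=\pm(1,-1,0)/\sqrt2$. Swapping the first two words fixes $\hat M_3$ and negates $u$, so $\lambda=0$.

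Condition on all randomness except the noise added to $\lambda$ (Configs. 2 and 3) or to the topic (Config. 4). If a topic is released on $D'$, its norm is then a fixed multiple of a $\chi_1$ or $\chi_3$ variable. The logarithms of these variables have bounded densities. For small $\eta$, the event $\big|\|\mu^{\mathsf{DP}}\|-\ell\big|\le\eta\ell$ therefore has probability $O(\eta)$ on $D'$, uniformly in $m$.

On $D$ the probability of the same event tends to one. Taking $\eta$ small and then $m$ large contradicts $(\epsilon,\delta)$-DP for every fixed $\epsilon$ and every $\delta<1$. ∎

## Appendix E. Some Standard Theorems

**Fact 1 (Gaussian mechanism [7, Theorem A.1]).** Suppose a vector-valued statistic changes by at most $\Delta$ in $\ell_2$ norm between adjacent corpora. Adding independent $\mathcal N(0,\Delta^2\tau^2)$ noise to its coordinates is $(\epsilon,\delta)$-DP for $0<\epsilon\le1$. (The boundary cases of the cited statement follow by continuity.)

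**Fact 2 (Bounded differences [13]).** Suppose a real function $f$ of $N$ independent variables changes by at most $\Delta$ when one variable is replaced. Then $\mathbb P\big[f>\mathbb Ef+\Delta\sqrt{Nt/2}\big]\le e^{-t}$.

**Fact 3 (Weyl; Davis–Kahan [17, Corollary 3]).** The ordered eigenvalues of symmetric matrices $X,Y$ differ by at most $\|X-Y\|$. If all eigenvalue gaps of $X$ are at least $\gamma>0$, then corresponding unit eigenvectors differ, up to sign, by at most $2^{3/2}\|X-Y\|/\gamma$.

**Fact 4 (Gaussian arrays; cf. [15]).** An $n\times n$ or $n\times n\times n$ array $G$ of independent standard Gaussians satisfies $\|G\|\lesssim\sqrt{n+t}$ with probability at least $1-e^{-t}$.

*Proof.* The unit sphere has a $\frac16$-net of at most $13^n$ points. By multilinearity, $\|G\|$ is at most twice the largest absolute value of $G$ on tuples from the net. Apply a union bound to these standard Gaussians, of which there are at most $13^{3n}$. ∎

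**Fact 5 (Random directions).** Let $k\ge2$, let $g$ be a uniform unit vector in $\mathbb R^k$, and let $\|a\|\ge1$. Then $\mathbb P[|\langle a,g\rangle|\le x]\le x\sqrt k$ for $0\le x\le1$.

*Proof.* We may assume $\|a\|=1$. For $k=2$ the probability is $\frac2\pi\arcsin x\le x$. For $k\ge3$ the density of $\langle a,g\rangle$ is at most $\Gamma(\frac k2)/\big(\sqrt\pi\,\Gamma(\frac{k-1}2)\big)\le\sqrt{k/(2\pi)}$. ∎
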